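# Too Patient to Learn: Nonmonotone Learning Traps and the Linearization of Optimal Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that patience can be the cause of incomplete learning by a correctly specified Bayesian. There is an open set of problems with three parameters and two outcomes in which an impatient decision maker learns the truth from every prior but one, while a more patient one fails with positive probability from every full support prior. With more parameters, the dependence on the discount factor is essentially arbitrary. For any two disjoint compact sets of discount factors, a single problem has complete learning from almost every prior on the first set and a stable learning trap on the second. These results rest on a linearization of optimal policies that holds up to the discount factor at which the uninformative action ceases to be optimal. It yields an eigenvalue test for traps, and shows that the expected threshold in patience does exist when the reward depends only on the action and a binary outcome.

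**Running Title:** Too Patient to Learn

**Keywords:** Bayesian learning, learning traps, patience, Riccati equation, Lyapunov exponents.

**Journal of Economic Literature Classification Numbers** C61, D83.

## 1 Introduction

This paper asks whether a more patient Bayesian is more likely to end up knowing the truth. The setting is that of Loertscher and McLennan (2020), henceforth LM. A decision maker is uncertain about a parameter with finitely many possible values, and her action determines both her reward and what she observes. At a certain *critical belief*, her myopically best action reveals nothing. LM give conditions under which this belief attracts nearby beliefs when she is myopic, and they prove that the resulting *learning trap* survives a small amount of patience.

It is natural to picture the trap as a product of myopia that weakens as the discount factor rises, until at some threshold it disappears. We make two contributions. The first is a local description of optimal behavior that does not require the discount factor to be small. The second uses it to show that this picture is correct in two important cases and false in general.

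### 1.1 The Linearization Results

The uninformative action is optimal at the critical belief up to some discount factor $\bar\delta$. Below $\bar\delta$ an optimal policy need not be unique or continuous. Theorem 1 shows that it is nevertheless differentiable at the critical belief, and that its derivative is given by the least solution of a Riccati equation.

When there are two outcomes, which is the case LM identify as generic, the linearized motion of beliefs is governed by one matrix. Theorem 2 decides from its eigenvalues whether there is a stable trap, apart from a borderline case.

### 1.2 Patience and Learning

Theorem 3 gives a threshold when there are two outcomes and either rewards are observed or there are only two parameters. In these cases the eigenvalues are real, and patience merely enlarges them.

Theorem 4 reverses the expected order. In a robust example with three parameters, an impatient agent almost surely learns the truth. A more patient agent with the same prior can have an arbitrarily small chance of doing so.

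To see why, recall LM's observation that revisions along the line to the critical belief tend to draw beliefs inward, while perpendicular revisions push them outward. In the example the impatient agent's revisions have a large enough perpendicular component that her beliefs escape. The patient agent experiments more in every direction, but disproportionately in the direction where information is most valuable. Her learning is therefore closer to being one dimensional, and this is what traps her.

Theorem 5 shows that complete learning and traps can alternate any finite number of times as the discount factor rises, at essentially prescribed places.

### 1.3 Related Literature

Incomplete learning under optimal experimentation goes back to Rothschild (1974), McLennan (1984), Easley and Kiefer (1988), and Aghion et al. (1991). The familiar comparative statics favor patience. Smith and Sørensen (2005) show that the set of beliefs at which learning stops shrinks as patience grows. Keller and Rady (1999) find, with two states, that a sufficiently patient seller abandons the confounding action. Patience also helps in the Gaussian model of Liang and Mu (2020). In our model too, the optimality of the uninformative action is monotone in patience. What is not monotone is whether beliefs travel to the place where it is chosen.

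Fudenberg et al. (2017) show that patience can prevent beliefs from converging, but their agent's model is misspecified. Kaji et al. (2026) approximate possibly nonsmooth optimal policies by smooth ones in a Gaussian regression, and find that learning fails at every discount factor. We know of no earlier result in which raising the discount factor of a correctly specified agent turns a repelling critical belief into a trap.

Several techniques are borrowed. Differentiating a policy by means of a quadratic program is the approach of Santos (1991) to concave problems. Indefinite Riccati equations like ours are studied by Ait Rami et al. (2002). Treating impatience as random termination is a standard device; for comparisons across discount factors see Quah and Strulovici (2013). Logarithmic tests for the stability of beliefs appear in Smith and Sørensen (2000) and in LM, and homogeneous Lyapunov functions are classical (Khasminskii (2012)). Appendix B adapts LM's method of finding a class of smooth functions that the Bellman operator preserves.

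### 1.4 Organization of the Remainder

Section 2 presents the model and states Theorem 1, which is proved in Appendix A. Section 3 gives the eigenvalue test, and Section 4 treats the cases with a threshold. Section 5 states the two nonmonotonicity theorems and introduces the problems used to prove them, relying on an estimate from Appendix B. Section 6 contains the constructions, and Section 7 concludes.

## 2 The Learning Model

A *problem* consists of a set $\Theta$ of $n\ge2$ parameters, a compact set $A\subset\mathbb R^m$ of actions, a finite set $Y$ of outcomes, rewards $u_\theta(a)$, and outcome probabilities $q_\theta(y|a)>0$. Rewards and probabilities are $C^3$ on a neighborhood of $A$. We say that *rewards are observed* if $u_\theta(a)=\sum_yq_\theta(y|a)r(a,y)$ for a continuous function $r$. As in LM, this is not assumed in general.

Let $\Omega$ be the simplex of beliefs. Its tangent space is $H=\{x\in\mathbb R^\Theta:\sum_\theta x_\theta=0\}$, which has dimension $d=n-1$. Put

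$$u(\omega,a)=\sum_\theta\omega_\theta u_\theta(a),\qquad q(y|\omega,a)=\sum_\theta\omega_\theta q_\theta(y|a),\qquad \beta_\theta(\omega,a,y)=\frac{\omega_\theta q_\theta(y|a)}{q(y|\omega,a)}.$$

For $\delta\in[0,1)$ the value function is the continuous solution of

$$V_\delta(\omega)=\max_{a\in A}\Big\{u(\omega,a)+\delta\sum_yq(y|\omega,a)V_\delta(\beta(\omega,a,y))\Big\}.$$

An *optimal policy* $\pi$ selects a maximizer at each belief. Together with a prior $\omega_0$ it generates a martingale $\{\omega_t\}$. Learning is *complete* from $\omega_0$ if $\omega_t$ converges almost surely to a vertex, which is then almost surely the true parameter. Throughout we write

$$\tau=\delta/(1-\delta).$$

An action $a^*$ is *uninformative* if $q_\theta(y|a^*)$ equals a number $q^*_y$ that does not depend on $\theta$. A full support belief $\omega^*$ is a *regular critical belief* if:

- $u(\omega^*,\cdot)$ has a unique maximizer $a^*$, which is uninformative and interior to $A$;
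- $C=-D_a^2u(\omega^*,a^*)$ is positive definite;
- the map $B:\mathbb R^m\to H$ defined by $\langle x,Ba\rangle=\sum_\theta x_\theta Du_\theta(a^*)a$ is onto.

The last condition says that the myopic action responds, to first order, to every change of belief. Any inner product on $H$ may be used, and transposes are taken with respect to it.

We call $\omega^*$ a *stable trap* if, for every optimal policy and every neighborhood of $\omega^*$, the probability that beliefs stay in the neighborhood and converge to $\omega^*$ tends to one as $\omega_0\to\omega^*$.

Let $G_y=D_a\beta(\omega^*,a^*,y)$. The martingale property gives $\sum_yq_y^*G_y=0$. The relevant Riccati equation, for a positive semidefinite operator $P$ on $H$, is

$$(1-\delta)P=BX^{-1}B^\top,\qquad X=C-\delta\sum_yq^*_yG_y^\top PG_y\succ0.\tag{2.1}$$

**Theorem 1.** *If $\omega^*$ is a regular critical belief, there is a $\bar\delta\in(0,1]$ with the following properties.*

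*(a) If $\delta>\bar\delta$, then $a^*$ is not optimal at $\omega^*$, and $\omega_t\to\omega^*$ has probability zero for every prior and optimal policy.*

*(b) If $\delta<\bar\delta$, then (2.1) has a least positive semidefinite solution $P_\delta$, which is nondecreasing in $\delta$. Let $K_\delta=X^{-1}B^\top$. There is an $\eta>0$ such that, for every optimal policy $\pi$,*

$$\pi(\omega^*+x)=a^*+K_\delta x+O(|x|^{1+\eta}),$$

$$V_\delta(\omega^*+x)=\frac{u(\omega^*+x,a^*)}{1-\delta}+\tfrac12\langle x,P_\delta x\rangle+O(|x|^{2+2\eta}).$$

*(c) If $\delta<\bar\delta$, let $M_y=I+G_yK_\delta$. If $\hat x_{t+1}=M_{y_t}\hat x_t$, where the $y_t$ are independent with law $q^*$, then $\sum_t\delta^t\,\mathbb E|\hat x_t|^2<\infty$.*

## 3 An Eigenvalue Test

Fix a regular critical belief, a discount factor $\delta<\bar\delta$, and an optimal policy. Write $x=\omega-\omega^*$. Let $q_y(x)$ be the probability of $y$ at $x$, and let $F_y(x)$ be the resulting value of $x$. Theorem 1 gives

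$$F_y(x)=M_yx+O(|x|^{1+\eta}),\qquad q_y(x)=q^*_y+O(|x|),\tag{3.1}$$

where we may take $\eta\le1$. We write $x'$ for the random successor of $x$.

**Lemma 3.1.** *Let $\Phi:H\setminus\{0\}\to(0,\infty)$ be continuous and positively homogeneous of degree $s\ne0$. Set $\Phi(0)=0$ if $s>0$ and $\Phi(0)=\infty$ if $s<0$. Suppose that $\sum_yq^*_y\Phi(M_yx)<\Phi(x)$ for all $x\neq0$. If $s>0$, then $\omega^*$ is a stable trap. If $s<0$, then almost surely beliefs converge to $\omega^*$ only if they reach it in finite time.*

*Proof.* By (3.1) and compactness of the unit sphere, there is a $\gamma<1$ such that $\mathbb E\Phi(x')\le\gamma\Phi(x)$ on a small ball $|x|\le r$. Starting from $x_0\ne0$ in the ball, $\gamma^{-t}\Phi(x_t)$ is a nonnegative supermartingale until the ball is left. Thus $\Phi(x_t)\to0$ almost surely on the event that it is never left.

If $s>0$, the probability of leaving is at most $\Phi(x_0)/\inf_{|x|>r}\Phi(x)$, which proves stability. If $s<0$, then $\Phi$ is bounded away from zero on the ball, so the ball is almost surely left from each of its nonzero points. □

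Now let $Y=\{+1,-1\}$ and $p=q^*_{+1}$. Put $\xi_{+1}=\sqrt{(1-p)/p}$ and $\xi_{-1}=-\sqrt{p/(1-p)}$, so that $\xi$ has mean zero and variance one. Then $G_y=\xi_yG$ for some $G$, and

$$M_y=I+\xi_y\Gamma_\delta,\qquad\text{where }\Gamma_\delta=GK_\delta.$$

For $\lambda\in\mathbb C$ define

$$\chi(\lambda)=\sum_yq^*_y\ln|1+\xi_y\lambda|\in[-\infty,\infty).$$

Near zero,

$$\chi(\lambda)=-\tfrac12\operatorname{Re}(\lambda^2)+O(|\lambda|^3).\tag{3.2}$$

**Theorem 2.** *Suppose that there are two outcomes and $\delta<\bar\delta$.*

*(a) If $\chi(\lambda)<0$ for every eigenvalue $\lambda$ of $\Gamma_\delta$, then $\omega^*$ is a stable trap.*

*(b) If $\chi(\lambda)>0$ for some eigenvalue, then $\omega^*$ is not a stable trap. Moreover, almost surely on the event $x_t\to0$,*

$$\limsup_t t^{-1}\ln|x_t|\le\kappa,$$

*where $\kappa$ is the largest nonpositive value of $\chi$ at an eigenvalue. If there is no such value, then $x_t=0$ eventually on that event.*

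*Proof.* Given $\varepsilon>0$, choose a norm on each generalized eigenspace of $\Gamma_\delta$ in $H\otimes\mathbb C$ for which the nilpotent operators $\xi_y(\Gamma_\delta-\lambda I)$ have norm at most $\varepsilon$. Let $|x|_\lambda$ be the norm of the component of $x$ in that space, and let $m_{y\lambda}=|1+\xi_y\lambda|$. Then

$$(m_{y\lambda}-\varepsilon)|x|_\lambda\le|M_yx|_\lambda\le(m_{y\lambda}+\varepsilon)|x|_\lambda.$$

We repeatedly use the fact that $\sum_yq^*_y\ln c_y<0$ implies $\sum_yq^*_yc_y^s<1$ for small $s>0$.

(a) For small $\varepsilon$ and then small $s>0$, Lemma 3.1 applies to $\Phi(x)=\sum_\lambda|x|_\lambda^s$.

(b) Let $\mathcal E_+$ be the set of eigenvalues with $\chi>0$, and let $\mathcal E_-$ be the rest. Choose $\varepsilon$ and then $s\in(0,1)$ so that, for all $\lambda\in\mathcal E_+$ and $\mu\in\mathcal E_-$, we have $m_{y\lambda}>2\varepsilon$ and

$$\sum_yq_y^*(m_{y\lambda}-2\varepsilon)^{-s}<1,\qquad\sum_yq_y^*\Big(\frac{m_{y\mu}+\varepsilon}{m_{y\lambda}-2\varepsilon}\Big)^s<1.$$

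For $x\ne0$ put

$$N(x)=\max_{\lambda\in\mathcal E_+}|x|_\lambda,\qquad\Psi(x)=N(x)^{-s}\sum_{\mu\in\mathcal E_-}|x|_\mu^s\in[0,\infty].$$

On $\mathcal R=\{0<|x|\le r,\ \Psi(x)\le1\}$ we have $|x|=O(N(x))$. If $r$ is small and $\lambda$ attains $N(x)$, then (3.1) gives

$$N(F_y(x))\ge(m_{y\lambda}-2\varepsilon)N(x),\qquad|F_y(x)|_\mu^s\le(m_{y\mu}+\varepsilon)^s|x|_\mu^s+O(|x|^{s(1+\eta)}).$$

Hence there are $\gamma<1$ and $c>0$, independent of small $r$, such that on $\mathcal R$

$$\mathbb EN(x')^{-s}\le\gamma N(x)^{-s},\qquad\mathbb E\Psi(x')\le\Psi(x)+cN(x)^{s\eta}.$$

As in Lemma 3.1, the first inequality implies that $\mathcal R$ is almost surely left, at a nonzero point. By Jensen's inequality it also gives $\mathbb EN(x')^{s\eta}\ge\gamma^{-\eta}N(x)^{s\eta}$. Therefore

$$\Psi(x_t)-\frac{c}{\gamma^{-\eta}-1}N(x_t)^{s\eta},$$

stopped on leaving $\mathcal R$, is a supermartingale. The subtracted term is $O(r^{s\eta})$, so the probability that $\Psi>1$ at the exit time is at most $\Psi(x_0)+O(r^{s\eta})$.

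Fix $r$ small. From any $x_0\in\mathcal R$ with $\Psi(x_0)\le1/4$, the ball of radius $r$ is left with probability at least $1/2$. Since $\mathcal E_+$ is closed under conjugation, there are such points arbitrarily near zero. Thus $\omega^*$ is not a stable trap.

By Lévy's zero-one law, almost every path converging to zero visits such points only finitely often. It therefore either reaches zero and stays there, or eventually remains in the cone $\Psi>1/4$. This cone is empty if $\mathcal E_-$ is. Otherwise $|x|=O(\sum_{\mu\in\mathcal E_-}|x|_\mu)$ on it.

Given $\kappa'>\kappa$, keep the cone fixed and choose $\varepsilon$, the norms, and $s$ anew, so that $\sum_yq^*_y(m_{y\mu}+\varepsilon)^s<e^{s\kappa'}$ for all $\mu\in\mathcal E_-$. Then $e^{-s\kappa't}\sum_{\mu\in\mathcal E_-}|x_t|^s_\mu$ is a nonnegative supermartingale during any stay in the cone near zero. It is almost surely bounded, which gives the asserted rate. □

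## 4 Two Cases with a Threshold

**Theorem 3.** *Let $\omega^*$ be a regular critical belief in a problem with two outcomes. Suppose that either (i) rewards are observed, or (ii) $n=2$ and $\Gamma_0\ne0$. Then there is a $\delta^*\in[0,\bar\delta]$ such that $\omega^*$ is a stable trap if $\delta<\delta^*$, and is not one if $\delta>\delta^*$ and $\delta\ne\bar\delta$. In case (i), for $\delta<\bar\delta$, the eigenvalues of $\Gamma_\delta$ are*

$$\frac{2\lambda_0}{1+\sqrt{1-4\tau\lambda_0^2}},\tag{4.1}$$

*where $\lambda_0$ ranges over the eigenvalues of $\Gamma_0$.*

*Proof.* Move outward from zero along either real half line. By Jensen's inequality, $\chi$ is negative until one of the factors $1+\xi_y\lambda$ vanishes. After that it increases strictly from $-\infty$ to $\infty$. By Theorems 1(a) and 2, it therefore suffices to show that on $[0,\bar\delta)$ the eigenvalues of $\Gamma_\delta$ are real, have one fixed sign, and increase strictly in absolute value.

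(i) Give $H$ the inner product $\sum_\theta x_\theta x_\theta'/\omega^*_\theta$. Differentiating Bayes' rule yields

$$\langle x,G_{+1}a\rangle=p^{-1}\sum_\theta x_\theta Dq_\theta(+1|a^*)a.$$

On the other hand,

$$\sum_\theta x_\theta u_\theta(a)=\big(r(a,+1)-r(a,-1)\big)\sum_\theta x_\theta q_\theta(+1|a),$$

and the last sum vanishes at $a^*$. Hence $B=\nu G$ for a scalar $\nu\ne0$.

By (2.1), $\nu\Gamma_\delta=(1-\delta)P_\delta$, which is positive definite because $B$ is onto. The equation $XK_\delta=B^\top$ becomes $CK_\delta=\nu G^\top(I+\tau\Gamma_\delta^2)$, so

$$\Gamma_\delta=\Gamma_0(I+\tau\Gamma_\delta^2).$$

An eigenbasis of $\Gamma_\delta$ is therefore an eigenbasis of $\Gamma_0$, with eigenvalues related by $\lambda=\lambda_0(1+\tau\lambda^2)$. Applying Theorem 1(c) to an eigenvector gives $\delta(1+\lambda^2)<1$, that is, $\tau\lambda^2<1$. This selects the root (4.1), which has the required properties.

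(ii) Here $P_\delta$ and $g=GC^{-1}G^\top$ are positive scalars. Evaluating the quadratic form $X$ at $C^{-1}G^\top$ shows that $\delta P_\delta g<1$. The equation $XK_\delta=B^\top$ gives $\Gamma_\delta=\Gamma_0/(1-\delta P_\delta g)$, and $\delta P_\delta$ is strictly increasing. □

For instance, if rewards are observed and $p=1/2$, then $\chi(\lambda)=\frac12\ln|1-\lambda^2|$. If the spectral radius of $\Gamma_0$ is at most $1/\sqrt2$, the trap is stable on all of $[0,\bar\delta)$.

## 5 Patience as a Cause of Incomplete Learning

We now state the main results. A conclusion about a problem is *robust* if it holds for all problems with the same $\Theta$, $A$, and $Y$ whose rewards and probabilities are sufficiently $C^3$ close, each with its own critical belief.

**Theorem 4.** *Let $0\le\delta_0<\delta_1\le\delta_2<1$. There is a problem with three parameters, two outcomes, and a regular critical belief $\omega^*$ for which, robustly:*

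*(a) if $\delta\le\delta_0$, learning is complete from every prior other than $\omega^*$;*

*(b) if $\delta_1\le\delta\le\delta_2$, then $\omega^*$ is a stable trap, and beliefs converge to it with positive probability from every full support prior.*

*There is also a problem with three parameters, four outcomes, and observed rewards that satisfies (a) and (b).*

**Theorem 5.** *Let $\mathcal D_0$ and $\mathcal D_1$ be disjoint compact subsets of $[0,1)$. There is a problem with two outcomes and a regular critical belief $\omega^*$ for which, robustly:*

*(a) if $\delta\in\mathcal D_0$, learning is complete from Lebesgue almost every prior;*

*(b) if $\delta\in\mathcal D_1$, then $\omega^*$ is a stable trap.*

Both theorems are proved with one family of problems. From now on $H$ has its Euclidean inner product, and $x$ is the difference between $\omega$ and the barycenter. It ranges over a simplex $\Omega_0\subset H$ with vertices $e_\theta$. Fix a $\hat\delta<1$ that exceeds all the discount factors of interest.

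The data are a smooth map $\phi:H\to H$, a positive definite operator $R$, and a small $\alpha>0$. Write $|x|_R^2=\langle x,Rx\rangle$. An action is a pair $(b,f)\in H\times H$ with $|b|,|f|\le2$, and

$$u_\theta(b,f)=-\tfrac12|b-e_\theta|^2-\tfrac1{2\alpha^2}|f-e_\theta|_R^2,\qquad q_\theta(y|b,f)=\frac{1+\alpha y_1\phi_\theta(b)}{|Y|}.\tag{5.1}$$

Here either $y=y_1\in\{\pm1\}$ or $y=(y_1,y_2)\in\{\pm1\}^2$. The choice $b$ generates information. The choice $f$ is a decision with high stakes that uses the information, and $R$ specifies which information is most valuable.

An *$\alpha$-neighbor* is a problem whose rewards and probabilities are within $\alpha^4$ of (5.1) in $C^3$. Estimates as $\alpha\to0$ are for fixed $\phi$ and $R$, and are uniform over $\alpha$-neighbors and over $\delta\le\hat\delta$.

Let $\Sigma_x=\operatorname{diag}(\omega)-\omega\omega^\top$. It is positive definite on $H$ when $x$ is interior, and $\Sigma_0=I/n$ on $H$. Put

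$$v(x,b)=\Sigma_x\phi(b),\qquad\psi_\tau(x,b)=-\tfrac12|b-x|^2+\tfrac\tau2|v(x,b)|_R^2.$$

We always take $\|R\|$ small, in a way that depends only on $n$, $\hat\delta$, and a $C^2$ bound for $\phi$ on $|b|\le2$. Then $\partial_{bb}\psi_\tau\preceq-I/2$, and $\psi_\tau(x,\cdot)$ has a smooth interior maximizer $b_\tau(x)$, with $b_\tau-\mathrm{id}=O(\|R\|)$ in $C^1$. Let

$$w_\tau(x)=v(x,b_\tau(x)).$$

If $\phi(z)=0$, then $b_\tau(z)=z$, and differentiating the first order condition gives

$$Dw_\tau(z)=G_z(I-\tau G_z^\top RG_z)^{-1},\qquad\text{where }G_z=\Sigma_zD\phi(z).\tag{5.2}$$

As before, $F_y$ denotes updating under the optimal policy. A belief is *stationary* if every $F_y$ fixes it. The *Lipschitz norm* of a map is its sup norm plus its Lipschitz constant. The next result is proved in Appendix B.

**Proposition 5.1.** *For small $\alpha$, every $\alpha$-neighbor has a unique optimal policy $(b(x),f(x))$ for each $\delta\le\hat\delta$. In the Lipschitz norm on $\Omega_0$,*

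$$b=b_\tau+O(\alpha),\qquad f=\mathrm{id}+O(\alpha),\qquad F_y=\mathrm{id}+\alpha y_1w_\tau+O(\alpha^2).$$

*The stationary beliefs, and the actions chosen at them, are the same for all $\delta\le\hat\delta$.*

In particular, each $F_y$ is injective with a Lipschitz inverse. Beliefs converge almost surely and every outcome occurs infinitely often, so the limit is almost surely stationary.

For $n\ge3$, call $\phi$ *admissible* if it satisfies two conditions:

- its zeros in $\Omega_0$ are interior and nondegenerate;
- at each point $x$ of each closed proper face with at least two vertices, the numbers $\phi_\theta(x)$ indexed by those vertices are not all equal.

**Lemma 5.1.** *Let $\phi$ be admissible and $\alpha$ small. Apart from the vertices, the stationary beliefs of an $\alpha$-neighbor consist of at most one point $z^*=z+O(\alpha)$ for each zero $z$ of $\phi$. With two outcomes this point exists. Whenever it exists, it is a regular critical belief with $\bar\delta\ge\hat\delta$, and for $\delta<\hat\delta$*

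$$M_y=I+\alpha y_1Dw_\tau(z)+O(\alpha^2).\tag{5.3}$$

*Proof.* To find the stationary beliefs we may take $\delta=0$, so that $b(x)=x+O(\alpha)$. A belief is stationary exactly when all parameters in its support give the same outcome probabilities at the chosen action. By admissibility and compactness, this excludes boundary points other than vertices.

At an interior point, stationarity forces $\phi(x)=O(\alpha)$, so $x$ is within $O(\alpha)$ of a zero $z$. The map $y_1(F_y-\mathrm{id})/\alpha$ is within $O(\alpha)$ of $w_0$ in the Lipschitz norm, and $Dw_0(z)$ is invertible. By the contraction mapping theorem it has exactly one zero near $z$. With two outcomes, a belief fixed by one $F_y$ is fixed by both.

The myopic action at $z^*$ is interior and uninformative, and the conditions on $C$ and $B$ follow from (5.1). That action remains optimal at $\hat\delta$, so $\bar\delta\ge\hat\delta$. Finally, $F_y$ is differentiable at $z^*$ by Theorem 1, and Proposition 5.1 gives (5.3). □

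## 6 A Class of Examples

### 6.1 Three Parameters

The first construction uses the rock–scissors–paper pattern (e.g., Hofbauer and Sigmund (1998)) to keep the edges of the simplex free of stationary beliefs other than the vertices.

*Proof of Theorem 4.* Let $\Theta=\mathbb Z/3\mathbb Z$ and $(Jx)_\theta=(x_{\theta+1}-x_{\theta-1})/\sqrt3$. Then $J$ rotates the plane $H$ through a right angle. For $\mu\in[1/2,1]$ let

$$\phi(b)=Jb+\frac{\mu b}{1+6|b|^2}.$$

Its only zero is $0$, and $G_0=(\mu I+J)/3$. On the edge $\omega_3=0$ we have $(Jx)_1-(Jx)_2=1/\sqrt3$ and $|x|^2\ge1/6$, so

$$\phi_1(x)-\phi_2(x)\ge1/\sqrt3-1/2>0.$$

The other edges are symmetric, so $\phi$ is admissible.

For small $\sigma>0$, choose $R$ so that $G_0^\top RG_0=\operatorname{diag}(2\sigma,\sigma)$ in an orthonormal basis. By (5.2), with a suitable orientation,

$$\Lambda_\tau:=Dw_\tau(0)=\frac13\begin{pmatrix}\mu d_1&-d_2\\ d_1&\mu d_2\end{pmatrix},\qquad d_1=\frac1{1-2\sigma\tau},\quad d_2=\frac1{1-\sigma\tau}.$$

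For small $\sigma$ its eigenvalues are nonreal conjugates $\lambda,\bar\lambda$, its symmetric part is positive definite, and

$$\operatorname{Re}(\lambda^2)=\tfrac12\operatorname{tr}(\Lambda_\tau^2)=\frac{d_1d_2}{18}\Big[\mu^2\Big(\frac{d_1}{d_2}+\frac{d_2}{d_1}\Big)-2\Big].$$

The ratio $d_1/d_2$ increases strictly from one as $\tau$ increases. Choose $\mu$ so that the bracket vanishes at $\delta=(\delta_0+\delta_1)/2$. This $\mu$ lies in $[1/2,1]$ when $\sigma$ is small, and all our requirements on $\sigma$ are uniform over that interval. Then $\operatorname{Re}(\lambda^2)$ is negative for $\delta\le\delta_0$ and positive for $\delta\in[\delta_1,\delta_2]$.

Consider any $\alpha$-neighbor with an interior stationary belief $\omega^*$. By Lemma 5.1 this includes every $\alpha$-neighbor with two outcomes. Let $\ell:H\to\mathbb C$ be a linear map of norm one with $\ell\Lambda_\tau=\lambda\ell$. Since $\lambda$ is not real, $|\ell(x)|$ is a norm, equivalent to $|x|$ uniformly in $\tau$. By (5.3), for $x\neq0$,

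$$\ell(M_yx)=(1+\zeta_y)\ell(x),\qquad\zeta_y=\alpha y_1\lambda+O(\alpha^2).$$

Also $\sum_yq^*_y\zeta_y=0$, because $\sum_yq_y^*M_y=I$. Consequently

$$\sum_yq^*_y\ln\frac{|\ell(M_yx)|}{|\ell(x)|}=-\tfrac12\alpha^2\operatorname{Re}(\lambda^2)+O(\alpha^3).\tag{6.1}$$

For small $\alpha$, Lemma 3.1 therefore applies to $\Phi=|\ell|^s$ with $|s|$ small. Here $s<0$ when $\delta\le\delta_0$, and $s>0$ when $\delta\in[\delta_1,\delta_2]$.

In the first case beliefs converge to $\omega^*$ only by reaching it. This is impossible from another prior, since each $F_y$ is injective and fixes $\omega^*$. The only other stationary beliefs are the vertices, so (a) holds.

In the second case $\omega^*$ is a stable trap. To finish (b), it suffices to show that repeating an outcome $y$ with $y_1=-1$ drives every full support belief to $\omega^*$, since every finite run has positive probability.

The symmetric part of $Dw_\tau$ is uniformly positive definite on some ball $|x|\le3r$, with $r$ independent of $\alpha$. For small $\alpha$, Proposition 5.1 shows that $F_y$ has Lipschitz constant less than one there. Its fixed point is $O(\alpha)$ from zero, so it attracts the ball $|x|\le r$.

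It remains to reach that ball. On $\Omega_0$ we have $\langle x,\phi(x)\rangle\ge|x|^2/10$ and $b_\tau(x)=x+O(\sigma|x|)$. For small $\sigma$ it follows that $\langle x,\phi(b_\tau(x))\rangle\ge|x|^2/20$. Let $\mathcal L(x)=-\frac13\sum_\theta\ln\omega_\theta\ge0$. Bayes' rule gives

$$\mathcal L(F_y(x))-\mathcal L(x)=-\alpha\langle x,\phi(b_\tau(x))\rangle+O(\alpha^2).$$

For small $\alpha$ this is at most $-\alpha r^2/40$ whenever $|x|\ge r$. The ball is therefore reached after finitely many repetitions. This proves (b). Robustness follows because the argument covers all $\alpha$-neighbors with two outcomes.

For the last assertion, let $u_\theta$ be as in (5.1) and set

$$q_\theta(y_1,y_2|a)=\tfrac14\big(1+\alpha y_1\phi_\theta(b)\big)\big(1+\varepsilon y_2(u_\theta(a)-u_\theta(0))\big).$$

For small $\varepsilon$ this is an $\alpha$-neighbor. The action $0$ is uninformative and myopically optimal at the barycenter, which is therefore stationary. Thus (a) and (b) hold. The observed reward $y_2/\varepsilon$ has expectation $u_\theta(a)-u_\theta(0)$, so it induces the same optimal behavior as $u_\theta$. □

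**Remark.** At $\delta=0$ the norm $|\ell|$ is a multiple of the Euclidean norm. Thus (6.1) also shows that a myopically optimal policy can satisfy LM's condition (4.3) for nonconvergence, which answers a question in their Section 7.

### 6.2 Arbitrary Sets of Discount Factors

In the next construction some directions attract at every discount factor. We exclude convergence by showing that it would require volumes to shrink faster than they do.

**Lemma 6.1.** *In the setting of Lemma 5.1 there is a constant $c$, independent of $\alpha$, with the following property. Let*

$$j=-\tfrac12\alpha^2\operatorname{tr}\big(Dw_\tau(z)^2\big)-c\alpha^3.$$

*If $\kappa$ is a real number with $d\kappa<j$, then for almost every prior there is probability zero that $x_t\to z^*$ and $\limsup_tt^{-1}\ln|x_t-z^*|\le\kappa$.*

*Proof.* The maps $F_y$ and $q_y$ are Lipschitz, hence differentiable almost everywhere. Near $z^*$ we have

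$$E_y(x):=DF_y(x)-I=\alpha y_1Dw_\tau(z)+O(\alpha^2).$$

Differentiating $\sum_yq_y(x)(F_y(x)-x)=0$ shows that $\sum_yq_y(x)E_y(x)\to0$ as $x\to z^*$. Since

$$\ln\det(I+E)=\operatorname{tr}E-\tfrac12\operatorname{tr}(E^2)+O(\|E\|^3),$$

a suitable $c$ gives $\sum_yq_y(x)\ln\det DF_y(x)\ge j$ for almost every $x$ near $z^*$.

For a history $\mathbf y\in Y^t$, let $F_{\mathbf y}(x)$ be the belief it produces from $x$, and let $q_{\mathbf y}(x)$ be its probability. Preimages of null sets under the $F_y$ are null, so for almost every prior no reachable belief is exceptional. The chain rule and the strong law for bounded martingale differences then give

$$\liminf_tt^{-1}\ln\det DF_{\mathbf y}(x)\ge j$$

along the realized histories, almost surely on the event $x_t\to z^*$. By continuity of the $q_y$, on that event we also have $t^{-1}\ln(q_{\mathbf y}(x)/q_{\mathbf y}(z^*))\to0$.

Fix $\varepsilon>0$, and let $\mathcal A_{\mathbf y}$ be the set of $x$ such that

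$$|F_{\mathbf y}(x)-z^*|\le e^{(\kappa+\varepsilon)t},\qquad\det DF_{\mathbf y}(x)\ge e^{(j-\varepsilon)t},\qquad q_{\mathbf y}(x)\le e^{\varepsilon t}q_{\mathbf y}(z^*).$$

On the event in the statement, the prior almost surely belongs to $\mathcal A_{\mathbf y}$ for every sufficiently long realized history. The change of variables formula for injective Lipschitz maps bounds the volume of $\mathcal A_{\mathbf y}$ by a constant times $e^{d(\kappa+\varepsilon)t-(j-\varepsilon)t}$. Hence

$$\sum_{\mathbf y\in Y^t}\int_{\mathcal A_{\mathbf y}}q_{\mathbf y}(x)\,dx=O\big(e^{(d\kappa-j+(d+2)\varepsilon)t}\big).$$

For small $\varepsilon$ this tends to zero. Fatou's lemma and Fubini's theorem finish the proof. □

*Proof of Theorem 5.* By the Weierstrass theorem there is a real polynomial $h$ with $h(\tau)<0$ when $\delta\in\mathcal D_0$ and $h(\tau)>0$ when $\delta\in\mathcal D_1$. Choose a positive integer $k>\deg h$, and let $n=k+3$, so that $d=k+2$. Identify $H$ isometrically with $\mathbb C\times\mathbb R^k$, and define

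$$G^+(\zeta,t)=((1+i)\zeta,t),\qquad G^-(\zeta,t)=(ik\zeta,-t_1,t_2,\dots,t_k).$$

Then $\det G^+>0>\det G^-$. Moreover $\operatorname{tr}((G^+)^2)=k$ and $\operatorname{tr}((G^-)^2)=k-2k^2<0$.

*Step 1: an admissible map with two zeros.* Let $e\in H$ be a unit vector whose coordinates in $\mathbb R^\Theta$ are distinct, and let $x^\perp$ be the component of $x$ orthogonal to $e$. Choose smooth functions $\rho_1,\rho_2$ such that:

- $\rho_1(s)$ has the sign of $s-1$, and $\rho_1'(1)>0$;
- $\rho_2(1)=1$;
- $\rho_1(s)=1$ and $\rho_2(s)=0$ for $s\ge2$.

The field $\rho_1(|x|^2)e+\rho_2(|x|^2)x^\perp$ equals $e$ outside a ball. It vanishes only at $\pm e$, where its Jacobian determinants are $\pm2\rho_1'(1)$.

Translate and rescale the argument so that the zero with positive determinant is at $0$ and the ball lies in the interior of $\Omega_0$. Call the other zero $z$. The group of matrices with positive determinant is connected. We can therefore multiply the field by a smooth function with values in this group, equal to $I$ away from the zeros, to obtain an admissible $\phi$ with $G_0=G^+$ and $G_z=G^-$.

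Let $\rho_3$ be a bump function equal to one near $0$ and supported close to $0$. For any $G$ near $G^+$, multiplying $\phi$ by $I+\rho_3(x)(G(G^+)^{-1}-I)$ changes $G_0$ to $G$. This preserves admissibility, the zeros, $G_z$, and a uniform $C^2$ bound. For small positive definite $S$, take $R=(G^{-1})^\top SG^{-1}$. Then

$$\Lambda_\tau:=Dw_\tau(0)=G(I-\tau S)^{-1}.$$

If $(G,S)$ is close enough to $(G^+,0)$, then $R$ is as small as Section 5 requires, and the following hold for all $\delta\le\hat\delta$:

(i) $\Lambda_\tau$ has a simple eigenvalue $\lambda(\tau)$ near $1+i$, together with its conjugate;

(ii) each of its other $k$ eigenvalues $\mu$ satisfies $\operatorname{Re}(\mu^2)>(k+1)/(k+2)$;

(iii) $\operatorname{tr}(\Lambda_\tau^2)<k+\frac12$ and $\operatorname{tr}(Dw_\tau(z)^2)<0$.

*Step 2: prescribing the sign of $\operatorname{Re}(\lambda(\tau)^2)$.* Choose distinct small positive numbers $s_1,\dots,s_k$, and let

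$$\Pi(\tau)=\prod_{l=1}^k\big(1-(1-i)s_l\tau\big).$$

Then $\operatorname{Re}(1/\Pi(\tau))>0$ for $\delta\le\hat\delta$. Since $(1+i)(1-\tau s_l)-1=i(1-(1-i)s_l\tau)$ and $\deg h<k$, partial fractions give $c_1,\dots,c_k\in\mathbb C$ such that

$$\sum_l\frac{c_l}{(1+i)(1-\tau s_l)-1}=\frac{h(\tau)}{2(1+i)\Pi(\tau)}.$$

Let $S=\operatorname{diag}(0,0,s_1,\dots,s_k)$ and

$$G(\zeta,t)=\Big((1+i)\zeta+\varepsilon\sum_lc_lt_l,\ (t_l+2\varepsilon\operatorname{Re}\zeta)_{l=1}^k\Big).$$

Complexify, treating $\zeta$ and its conjugate as independent coordinates $\zeta,\zeta'$. The eigenvalues of $\Lambda_\tau$ are the $\lambda$ for which the following system has a nonzero solution:

$$(\lambda-1-i)\zeta=\varepsilon\sum_lc_lt_l,\qquad(\lambda-1+i)\zeta'=\varepsilon\sum_l\bar c_lt_l,\qquad(\lambda(1-\tau s_l)-1)t_l=\varepsilon(\zeta+\zeta').$$

For $\lambda$ near $1+i$, the last two equations give $\zeta'=O(\varepsilon^2)\zeta$. Substituting in the first gives

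$$\lambda(\tau)=1+i+\frac{\varepsilon^2h(\tau)}{2(1+i)\Pi(\tau)}+O(\varepsilon^4).$$

Therefore

$$\operatorname{Re}(\lambda(\tau)^2)=\varepsilon^2h(\tau)\operatorname{Re}\frac1{\Pi(\tau)}+O(\varepsilon^4).$$

For small $\varepsilon$ this is negative on $\mathcal D_0$ and positive on $\mathcal D_1$. Replace the two zeros in $S$ by a positive number small enough to preserve all the strict inequalities. This fixes $\phi$ and $R$.

*Step 3: the belief process.* Let $\alpha$ be small, and consider any $\alpha$-neighbor with two outcomes. Its stationary beliefs are the vertices, a belief $\omega^*$ near the barycenter, and a belief $z^*$ near $z$. By (5.3), at $\omega^*$ we have $\Gamma_\delta=\alpha\Lambda_\tau+O(\alpha^2)$. By (3.2), the values of $\chi/\alpha^2$ at its eigenvalues converge uniformly, as $\alpha\to0$, to the numbers $-\frac12\operatorname{Re}(\mu^2)$ for the eigenvalues $\mu$ of $\Lambda_\tau$.

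If $\delta\in\mathcal D_1$, these numbers are all negative, and Theorem 2(a) gives (b).

If $\delta\in\mathcal D_0$, exactly two of them are positive. By (ii) and Theorem 2(b), almost every path converging to $\omega^*$ satisfies the rate bound of Lemma 6.1 with

$$\kappa=-\frac{\alpha^2(k+1)}{2(k+2)}.$$

By (iii), $d\kappa=-\frac12\alpha^2(k+1)<j$ for small $\alpha$. So convergence to $\omega^*$ has probability zero from almost every prior. At $z^*$, (iii) gives $j>0$, and Lemma 6.1 with $\kappa=0$ yields the same conclusion. Only the vertices remain as possible limits, which proves (a). □

## 7 Concluding Remarks

Patience shrinks the set of beliefs at which an agent stops learning, but it also changes how beliefs move near that set. In our examples the set does not change at all over the relevant range of discount factors, so the second effect alone determines the outcome.

Some cases remain undecided. The eigenvalue test is silent when the largest value of $\chi$ is zero, and Theorem 1 does not cover $\delta=\bar\delta$. Our examples with two outcomes have unobserved rewards, as Theorem 3 requires. We do not claim robustness for the example with observed rewards, since with four outcomes a perturbation can destroy the uninformative action. Finally, the number of parameters in Theorem 5 grows with the number of alternations, and we do not know the least number needed.

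## A Proof of Theorem 1

Normalize $a^*=0$ and write $x=\omega-\omega^*$. Put

$$g(x,a)=u(\omega,a)-u(\omega,0),\qquad W_\delta(x)=V_\delta(\omega)-\frac{u(\omega,0)}{1-\delta}\ge0.$$

A *strategy* $\mathbf a$ assigns an action to each finite history of outcomes. Its truncation $\mathbf a^T$ plays $0$ from period $T$ on. With $\mathbb E_x$ denoting expectation under the prior $\omega^*+x$, let

$$U_x(\mathbf a)=\sum_t\delta^t\,\mathbb E_xg(x_t,a_t),\qquad\mathcal N(\mathbf a)=\sum_t\delta^t\,\mathbb E_0|a_t|^2.$$

Then $W_\delta(x)=\max_{\mathbf a}U_x(\mathbf a)$. Define $\bar\delta=\sup\{\delta:W_\delta(0)=0\}$.

We compare this problem with a linear-quadratic one. In it actions range over $\mathbb R^m$, outcomes are independent with law $q^*$, and the state follows $\hat x_{t+1}=\hat x_t+G_{y_t}a_t$ from $\hat x_0=x$. Writing $\mathbb E^*$ for expectation in this problem, let

$$Q_x(\mathbf a)=\sum_t\delta^t\,\mathbb E^*\big[\langle\hat x_t,Ba_t\rangle-\tfrac12\langle a_t,Ca_t\rangle\big],\qquad\|\mathbf a\|^2=\sum_t\delta^t\,\mathbb E^*|a_t|^2.$$

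We state three supporting results, give the main argument, and then prove them.

**Lemma A1.** *We have $\bar\delta>0$. If $\delta<\bar\delta$, there is a $c>0$ such that $U_0(\mathbf a)\le-c\,\mathcal N(\mathbf a)$ for every strategy.*

**Lemma A2.** *If $\delta<\bar\delta$, there are $L>1$ and $\gamma<1$ such that, for every optimal policy and every $x$,*

$$|\pi(\omega^*+x)|\le L|x|,\qquad W_\delta(x)\le L|x|^2,\qquad\delta^t\,\mathbb E_x|x_t|^2\le L\gamma^t|x|^2.$$

**Lemma A3.** *If $|x|\le r$ and all actions of $\mathbf a^T$ have norm at most $r$, then $|U_x(\mathbf a^T)-Q_x(\mathbf a^T)|=O(T^2r^3)$, uniformly in $T\ge1$.*

*Proof of Theorem 1.* (a) If an uninformative action $a$ is optimal at $\omega^*$, then $(1-\delta)W_\delta(0)=g(0,a)\le0$. For $\delta>\bar\delta$, every optimal action at $\omega^*$ is therefore informative. By upper hemicontinuity, every optimal action at a nearby belief has an outcome that moves the belief by at least some fixed distance. Outcome probabilities are bounded away from zero, so convergence to $\omega^*$ has probability zero.

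(b) and (c). When $\delta=0$ the expansions follow from the implicit function theorem, so let $0<\delta<\bar\delta$. The increments of $\hat x_t$ are orthogonal, which gives

$$\sum_t\delta^t\,\mathbb E^*|\hat x_t|^2=O(|x|^2+\|\mathbf a\|^2).\tag{A.1}$$

Thus $Q$ is a bounded quadratic form in $(x,\mathbf a)$, where $\mathbf a$ ranges over the Hilbert space of strategies of finite norm.

Apply Lemmas A1 and A3 to $\varepsilon\mathbf a^T$, divide by $\varepsilon^2$, and let $\varepsilon\to0$ and then $T\to\infty$. The result is

$$Q_0(\mathbf a)\le-c\|\mathbf a\|^2.$$

Therefore $Q_x$ has a unique maximizer $\hat{\mathbf a}$, which is linear in $x$. The maximum is $\frac12\langle x,P_\delta x\rangle$ for some $P_\delta\succeq0$, and

$$Q_x(\hat{\mathbf a})-Q_x(\mathbf a)\ge c\|\mathbf a-\hat{\mathbf a}\|^2.\tag{A.2}$$

Because $\sum_yq^*_yG_y=0$, the principle of optimality reads

$$\tfrac{1-\delta}2\langle x,P_\delta x\rangle=\max_a\big\{\langle x,Ba\rangle-\tfrac12\langle a,Xa\rangle\big\}.$$

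The maximizer is unique, so $X\succ0$. Hence $P_\delta$ solves (2.1) and $\hat a_t=K_\delta\hat x_t$. Now (A.1) gives (c).

For any other positive semidefinite solution $P$, iterating its Bellman inequality gives $Q_x(\mathbf a^T)\le\frac12\langle x,Px\rangle$. Thus $P_\delta\preceq P$.

For monotonicity, let $0\le\delta<\delta'<\bar\delta$ and $\rho=\delta/\delta'$. The value of $Q_x(\mathbf a)$ at $\delta$, for a strategy that is eventually zero, is the average of the values of $Q_x(\mathbf a^T)$ at $\delta'$ with weights $(1-\rho)\rho^{T-1}$, $T\ge1$. Hence $P_\delta\preceq P_{\delta'}$.

It remains to prove the expansions. Let $\mathbf a$ be the strategy generated by $\pi$ from $x$. After enlarging $L$, both $|a_t|$ and $|\hat a_t|$ are at most $L^{t+1}|x|$ along every history. The last paragraph of the proof of Lemma A2 also applies to $\hat x_t$, by (A.1). So, after enlarging $\gamma<1$,

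$$U_x(\mathbf a^T)=W_\delta(x)-O(\gamma^T|x|^2),\qquad Q_x(\hat{\mathbf a}^T)=Q_x(\hat{\mathbf a})-O(\gamma^T|x|^2).$$

Take $T=\lfloor\ln(1/|x|)/(4\ln L)\rfloor$ and $r=L^T|x|\le|x|^{3/4}$. For small $x$, the strategy $\hat{\mathbf a}^T$ is feasible. The two errors above and the error in Lemma A3 are all bounded by some $e=O(|x|^{2+2\eta})$, with $\eta>0$. Consequently

$$Q_x(\hat{\mathbf a})\ge Q_x(\mathbf a^T)\ge W_\delta(x)-2e\ge U_x(\hat{\mathbf a}^T)-2e\ge Q_x(\hat{\mathbf a})-4e.$$

This proves the expansion of the value. Together with (A.2), it gives $c|a_0-K_\delta x|^2\le4e$, which is the expansion of the policy. □

*Proof of Lemma A1.* There are positive constants such that, for all $x$ and $a$,

$$g(x,a)\le-c_0|a|^2+c_1|x|^2,\qquad W_0(x)\ge c_2|x|^2.\tag{A.3}$$

The first inequality holds because $0$ is the unique and nondegenerate maximizer of $g(0,\cdot)$, and $g(x,a)-g(0,a)=O(|x||a|)$. For the second, take $a=\varepsilon B^\top x$ with $\varepsilon$ small and fixed, and use the injectivity of $B^\top$.

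Beliefs are a martingale with increments $O(|a_t|)$, so

$$\sum_t\delta^t\,\mathbb E_x|x_t|^2\le\frac{|x|^2}{1-\delta}+c_3\tau\sum_t\delta^t\,\mathbb E_x|a_t|^2.\tag{A.4}$$

Thus $U_0\le(-c_0+c_1c_3\tau)\mathcal N$, which shows that $\bar\delta>0$.

Given $\delta<\bar\delta$, choose $\delta'>\delta$ with $W_{\delta'}(0)=0$, and let $\rho=\delta/\delta'$. Starting at $\omega^*$, follow $\mathbf a$ for $T$ periods and then repeat forever an action that is myopically optimal at $x_T$. This cannot be profitable at $\delta'$, so

$$\sum_{t<T}(\delta')^t\,\mathbb E_0g(x_t,a_t)+\frac{(\delta')^T}{1-\delta'}\mathbb E_0W_0(x_T)\le0.$$

Average over $T\ge1$ with weights $(1-\rho)\rho^{T-1}$. Writing $\mathcal S=\sum_t\delta^t\,\mathbb E_0|x_t|^2$ and using (A.3), we obtain

$$U_0(\mathbf a)\le-(1-\rho)c_2\mathcal S.$$

But (A.3) also gives $U_0(\mathbf a)\le-c_0\mathcal N(\mathbf a)+c_1\mathcal S$. A convex combination of these two inequalities eliminates $\mathcal S$ and proves the claim. □

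*Proof of Lemma A2.* Let $\mathbf a$ be generated by $\pi$ from $x$. For this fixed strategy,

$$U_x(\mathbf a)-U_0(\mathbf a)=\sum_\theta x_\theta\sum_t\delta^t\,\mathbb E[u_\theta(a_t)-u_\theta(0)\mid\theta].$$

The law of histories given $\theta$ is at most $1/\omega^*_\theta$ times their law under $\omega^*$. The Cauchy–Schwarz inequality and Lemma A1 therefore give

$$0\le W_\delta(x)=U_x(\mathbf a)\le-c\,\mathcal N(\mathbf a)+O\big(|x|\sqrt{\mathcal N(\mathbf a)}\big).$$

Hence $\mathcal N(\mathbf a)$ and $W_\delta(x)$ are $O(|x|^2)$. Since $|a_0|^2\le\mathcal N(\mathbf a)$, the first two claims follow. The same comparison of laws, with (A.4), shows that $\Phi(x)=\sum_t\delta^t\,\mathbb E_x|x_t|^2$ satisfies $|x|^2\le\Phi(x)\le L|x|^2$.

By the Markov property,

$$\delta\,\mathbb E_x\Phi(x_1)=\Phi(x)-|x|^2\le(1-1/L)\Phi(x).$$

Iterating gives the third claim. □

*Proof of Lemma A3.* Taylor's theorem gives

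$$\beta(\omega^*+x,a,y)=\omega^*+x+G_ya+O(|a|^2+|a||x|),$$

$$g(x,a)=\langle x,Ba\rangle-\tfrac12\langle a,Ca\rangle+O(|a|^3+|a|^2|x|).$$

Along each history, for $t<T$, it follows that $x_t=O(Tr)$ and $x_t-\hat x_t=O(T^2r^2)$. The two period rewards thus differ by $O(T^2r^3)$, and the quadratic one is $O(Tr^2)$. Since $q(y|\omega,a)=q^*_y+O(|a|)$, the two laws of the first $T$ outcomes differ by $O(Tr)$ in total variation. Taking expectations and discounted sums proves the claim. □

## B Proof of Proposition 5.1

The myopic value of (5.1) is

$$\bar u(x)=\tfrac12|x|^2+\tfrac1{2\alpha^2}|x|_R^2+\text{an affine function}.$$

For an $\alpha$-neighbor, write $V_\delta=\bar u/(1-\delta)+Z$. Reparameterize actions by $f=x+\alpha\tilde f$ and $\tilde a=(b,\tilde f)$. For each $x$ the set of feasible $\tilde a$ is convex.

Let $\Delta_y$ be the change in belief after $y$, and let $q_y$ be its probability. As functions of $(x,\tilde a)$ they satisfy, uniformly in $C^2$,

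$$\Delta_y=\alpha y_1v(x,b)+O(\alpha^2),\qquad q_y=1/|Y|+O(\alpha).\tag{B.1}$$

Since $\sum_yq_y\Delta_y=0$,

$$\sum_yq_y\bar u(x+\Delta_y)-\bar u(x)=\tfrac12\sum_yq_y\big(|\Delta_y|^2+\alpha^{-2}|\Delta_y|_R^2\big)=\tfrac12|v(x,b)|_R^2+O(\alpha).$$

The Bellman equation is therefore $Z=\mathcal TZ$, where

$$\mathcal TZ(x)=\max_{\tilde a}\{\tilde u(x,\tilde a)+\delta\,\mathcal KZ(x,\tilde a)\},\qquad\mathcal KZ=\sum_yq_yZ(x+\Delta_y),$$

and $\tilde u=\psi_\tau(x,b)-\frac12|\tilde f|_R^2+O(\alpha)$ in $C^2$.

Let $L_0$ bound the operator norm of the Hessian of $x\mapsto\psi_\tau(x,b_\tau(x))$ for all $\delta\le\hat\delta$, and let $L_1=(L_0+1)/(1-\hat\delta)$. Let $\mathcal Z$ be the set of continuous functions on $\Omega_0$ that are $C^2$ in the interior with $\|D^2Z\|\le L_1$. We claim that $\mathcal T\mathcal Z\subset\mathcal Z$ for small $\alpha$.

Let $Z\in\mathcal Z$. The operator $\mathcal K$ fixes affine functions, so we may assume that $Z$ and $DZ$ vanish at zero. They are then bounded by $L_1$. By (B.1) and the chain rule,

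$$\partial_{\tilde a}\mathcal KZ=O(\alpha)\ \text{in }C^1,\qquad\|\partial_{xx}\mathcal KZ\|\le L_1+O(\alpha).$$

The maximand $\mathcal M=\tilde u+\delta\mathcal KZ$ thus satisfies

$$\partial_{\tilde a}\mathcal M=(\partial_b\psi_\tau,-R\tilde f)+O(\alpha)\quad\text{in }C^1.$$

For small $\alpha$ it is uniformly strongly concave in $\tilde a$. Its maximizer $\tilde a(x)$ is within $O(\alpha)$ of $(b_\tau(x),0)$, and hence interior. The implicit function theorem gives

$$\tilde a=(b_\tau,0)+O(\alpha)\quad\text{in }C^1.\tag{B.2}$$

By the envelope theorem,

$$D^2\mathcal TZ=\partial_{xx}\mathcal M+\partial_{x\tilde a}\mathcal M\,D\tilde a=D^2\big[\psi_\tau(x,b_\tau(x))\big]+\delta\,\partial_{xx}\mathcal KZ+O(\alpha).$$

Its norm is at most $L_0+\hat\delta L_1+O(\alpha)=L_1-1+O(\alpha)$, which proves the claim.

The iterates $\mathcal T^j0$ lie in $\mathcal Z$ and converge uniformly to the solution $Z$. Hence $Z$ has a Lipschitz gradient, and the true maximand is strongly concave. Its unique maximizer is the limit of the maximizers for the iterates, so it satisfies (B.2) in the Lipschitz norm. These conclusions extend to the boundary by continuity. Substituting in (B.1) gives the estimate for $F_y$.

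Finally, suppose that an action $a_0$ leaves the belief $x$ unchanged. Then $\Delta_y=O(|a-a_0|)$. Since $V_\delta$ has a Lipschitz gradient and the increments have mean zero,

$$\sum_yq_yV_\delta(x+\Delta_y)-V_\delta(x)=O(|a-a_0|^2).$$

The Bellman maximand and the myopic reward therefore have the same gradient at $a_0$. Both are concave on $A$, so $a_0$ maximizes one if and only if it maximizes the other. This proves the assertion about stationary beliefs. □

## References

Aghion, P., Bolton, P., Harris, C., and Jullien, B. (1991). Optimal learning by experimentation. *Review of Economic Studies*, 58:621–654.

Ait Rami, M., Chen, X., and Zhou, X. Y. (2002). Discrete-time indefinite LQ control with state and control dependent noises. *Journal of Global Optimization*, 23:245–265.

Easley, D. and Kiefer, N. (1988). Controlling a stochastic process with unknown parameters. *Econometrica*, 56:1045–1064.

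Fudenberg, D., Romanyuk, G., and Strack, P. (2017). Active learning with a misspecified prior. *Theoretical Economics*, 12:1155–1189.

Hofbauer, J. and Sigmund, K. (1998). *Evolutionary Games and Population Dynamics*. Cambridge University Press, Cambridge.

Kaji, T., Kandori, M., and Yamamoto, Y. (2026). Persistent misperception with correctly specified models, part II: Rational under-learning. arXiv:2611.39027.

Keller, G. and Rady, S. (1999). Optimal experimentation in a changing environment. *Review of Economic Studies*, 66:475–507.

Khasminskii, R. (2012). *Stochastic Stability of Differential Equations*. Second edition. Springer, Berlin.

Liang, A. and Mu, X. (2020). Complementary information and learning traps. *Quarterly Journal of Economics*, 135:389–448.

Loertscher, S. and McLennan, A. (2020). Some people never learn, rationally: Multidimensional learning traps and smooth solutions of dynamic programs. Working paper, October 8.

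McLennan, A. (1984). Price dispersion and incomplete learning in the long run. *Journal of Economic Dynamics and Control*, 7:331–347.

Quah, J. K.-H. and Strulovici, B. (2013). Discounting, values, and decisions. *Journal of Political Economy*, 121:896–939.

Rothschild, M. (1974). A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9:185–202.

Santos, M. S. (1991). Smoothness of the policy function in discrete time economic models. *Econometrica*, 59:1365–1382.

Smith, L. and Sørensen, P. (2000). Pathological outcomes of observational learning. *Econometrica*, 68:371–398.

Smith, L. and Sørensen, P. (2005). Informational herding and optimal experimentation. Discussion Paper 05-13, Department of Economics, University of Copenhagen.
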